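# A Short Proof of Consistency in Bayesian Constrained Variable Selection, with a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit Farcomeni's consistency theorem for constrained stochastic search variable selection, in a normal linear model with a fixed number of predictors and an asymptotically nonsingular design. By comparing one covariance matrix with a diagonal matrix, we give a short proof that the posterior probability of the support of the true coefficients tends to one, provided the constraints allow that model and the spike variances vanish. The rates are arbitrary, and two of the original hypotheses are not needed. If the true model may contain zero coefficients, we prove the same under a condition on the spikes that cannot be dropped. The theorem also asserts that the median model is consistent for fixed spike variances. This is false as stated, and we replace it with the exact limit of the posterior.

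**Keywords:** Consistency, constraints, median model, spike and slab priors, variable selection

## 1 Introduction

Consider a linear regression of $Y$ on $X_1,\dots,X_p$ in which only certain subsets of the predictors may be selected. An interaction may require its main effects, a group of dummies may have to enter together, or one variable may rule out another. In the stochastic search approach (George and McCulloch, 1993), the coefficient of an excluded variable has a narrow normal prior (the *spike*), and that of an included variable has a wide one (the *slab*). Constraints can be placed in the prior on subsets, as in Chipman (1996) and Farcomeni (2007).

Theorem 1 of Farcomeni (2007) makes two assertions. The first is that the median model of Barbieri and Berger (2004) is consistent, even for fixed spikes. The second is that the posterior probability of the true model tends to one when the spike variances vanish.

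The theorem cannot be proved as printed, because the first assertion is false. The obstruction is known: Narisetty and He (2014, Section 3.1) show, for an orthogonal design with known variance, that a fixed spike can miss a nonzero coefficient in the limit. The second assertion is true if the true model means the set of nonzero coefficients. It needs a further condition if the true model may contain zero coefficients, for instance inside an active group.

Our aim is to prove the second assertion, and the correct form of the first, by one elementary argument. The closest earlier work is Section 3 of Narisetty and He (2014). There the problem splits into univariate normal densities with variances $\sigma^2/n+\tau^2$, evaluated at the least squares estimates. We observe that a single matrix inequality reduces the case of correlated designs and correlated priors to that calculation, up to constants. No normal approximation to the posterior is used. Nor do we need separate arguments for the different kinds of constraint, or for underfitted and overfitted models.

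Section 2 sets out the model. Section 3 states the result and compares it with the original, and Section 4 gives the counterexamples. The proof is in Appendix A. References to Farcomeni's theorem and equations are to the 2007 technical report; we have not compared it with the journal version of 2010.

## 2 A Bayesian model with constraints

### 2.1 Constraints

We identify a model with the set $\gamma\subseteq\{1,\dots,p\}$ of its variables. Let $\pi$ be any prior on models that does not depend on the sample size $n$, and call $\gamma$ *admissible* if $\pi(\gamma)>0$. The constraints enter only through $\pi$.

In Farcomeni (2007), $\gamma$ is a function of independent group indicators $\eta_k\sim\text{Bernoulli}(w_k)$. The hypotheses there force $0<w_k<1$, so every model in the range of this function is admissible. We treat an intercept as a column of $X$ that belongs to every admissible model.

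### 2.2 The model

The fitted model is

$$
\begin{cases}
Y\mid\beta,\sigma^2\sim N(X\beta,\sigma^2I_n)\\
\beta\mid\gamma\sim N(0,\Gamma_\gamma R\,\Gamma_\gamma)\\
\gamma\sim\pi\\
\sigma^2\sim IG(\nu/2,\nu\lambda/2),\ \text{independently of }(\beta,\gamma).
\end{cases}\tag{1}
$$

The matrix $\Gamma_\gamma$ is diagonal, with $j$-th entry $\tau_{1j}$ if $j\in\gamma$ and $\tau_{0j}$ otherwise. The dimension $p$ and the positive numbers $\nu,\lambda,\tau_{1j}$ are fixed. The spikes $\tau_{0j}\in[0,\tau_{1j})$ and the matrix $R$ may depend on $n$.

The design is nonrandom, and the data are drawn from $P_*=N(X\beta^*,\sigma_*^2I_n)$, with $\beta^*$ and $\sigma_*^2>0$ fixed. The symbols $\xrightarrow{P}$ and $O_P$ refer to $P_*$. Let $S=\{j:\beta_j^*\ne0\}$. The *true model* $M_0$ is a given admissible model containing $S$, and the basic case is $M_0=S$. The *median model* is

$$M_{me}=\{j:\Pr(j\in\gamma\mid Y)>1/2\}.$$

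We write $\varphi(x;V)$ for the $N(0,V)$ density at $x$.

### 2.3 Choice of spike variances

Put $d_j=(\tau_{0j}^2+1/n)^{1/2}$. The next definition lets one proof cover both $M_0=S$ and true models with zero coefficients.

**Definition 1.** *The spikes are **balanced** if, for every admissible $\gamma$ and every $j\in M_0\setminus\gamma$, there is an $i\in S\setminus\gamma$ such that $d_i^2\log d_j\to0$.*

**Example 1.** *Suppose $\max_j\tau_{0j}\to0$, and disregard variables that belong to every admissible model. The spikes are balanced in each of the following situations.*

1. *$M_0=S$. Take $i=j$.*
2. *Admissible models are unions of disjoint groups, $M_0$ is the union of the groups that meet $S$, and $\tau_{0j}$ is constant within groups. Take $i\in S$ in the group of $j$.*
3. *Every admissible model containing $S$ contains $M_0$, and all the $\tau_{0j}$ are equal. Take any $i\in S\setminus\gamma$.*

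*In each case $\tau_{0i}=\tau_{0j}$, and $x^2\log x\to0$ as $x\downarrow0$.*

## 3 Frequentist Properties

**Theorem 1.** *In model (1), assume $X'X/n\to C$ and $R\to R_\infty$, with both limits positive definite. Let $M_0\supseteq S$ be admissible.*

*(a) Suppose $\max_j\tau_{0j}\to0$. If $M_0=S$, or more generally if the spikes are balanced, then*

$$1-\Pr(M_0\mid Y)=O_P\Big(\max_j\tau_{0j}+n^{-1/2}\Big).$$

*In particular, $\Pr(M_0\mid Y)\xrightarrow{P}1$ and $P_*(M_{me}=M_0)\to1$.*

*(b) Suppose the $\tau_{0j}$ are positive and fixed. Then, for every $\gamma$,*

$$\Pr(\gamma\mid Y)\xrightarrow{P}\pi_\infty(\gamma)=\frac{\pi(\gamma)\,\varphi(\beta^*;\Gamma_\gamma R_\infty\Gamma_\gamma)}{\sum_{\gamma'}\pi(\gamma')\,\varphi(\beta^*;\Gamma_{\gamma'}R_\infty\Gamma_{\gamma'})}.\tag{2}$$

*Let $q_j$ be the $\pi_\infty$-probability that $\gamma$ agrees with $M_0$ on variable $j$. Then $P_*(M_{me}=M_0)$ tends to $1$ if $\min_jq_j>1/2$, and to $0$ if $\min_jq_j<1/2$.*

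*(c) In each of situations 1–3 of Example 1 there is a $t>0$, depending on $\beta^*,\pi,R_\infty$ and the $\tau_{1j}$, such that $P_*(M_{me}=M_0)\to1$ for fixed spikes $\tau_{0j}\in(0,t)$.*

*Proof.* See Appendix A. □

The original theorem has two further hypotheses. One is its condition (7), namely

$$(1-w_k)\tau_{1j}^2>w_k\tau_{0j}^2\quad\text{for all }j,k.\tag{3}$$

The other is the sign condition $\beta_i^*(R^{-1})_{ij}\beta_j^*\ge0$ for all $i,j$. Part (a) gives the second assertion for $M_0=S$ without either of them, and adds a rate. Each spike may vanish at its own speed, or be exactly zero. The original statement names no mode of convergence. Its proof works with convergence in probability, and so does ours.

Parts (b) and (c) replace the first assertion. Apart from the tie $\min_jq_j=1/2$, part (b) decides exactly when that assertion holds for fixed positive spikes. Part (c) recovers it, in the situations of Example 1, when the spikes are small enough for the given $\beta^*$.

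The original proof fails in the implications following its equation (11). These discard the factor $(1-w_k)\tau_{1j}/(w_k\tau_{0j})$, which exceeds one whenever $w_k\le1/2$. That proof also obtains the second assertion by letting $\tau_{0j}\to0$ in limits already taken in $n$. Our bounds are uniform in the spikes, so no such exchange of limits is needed.

When excluded coefficients are exactly zero, consistency for fixed $p$ is well established for standard priors; see Fernández *et al.* (2001) and Casella *et al.* (2009). Shang and Clayton (2011) allow $p$ to grow in that setting. For normal spikes and general designs, Narisetty and He (2014) treat the harder problem $p\to\infty$, and remark that bounded $p$ is easy. They assume $n\tau_0^2\to0$ and conditionally independent coefficients with variances proportional to $\sigma^2$. These settings do not include model (1) with slowly vanishing spikes.

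## 4 Counterexamples

### 4.1 Fixed spikes

Take $p=1$, $X'X=n$, $R=1$, prior inclusion probability $w$, and $M_0=S$. Both models are admissible and the sign condition holds. By (2), the posterior odds of inclusion converge in probability to

$$\frac{w}{1-w}\,\frac{\tau_0}{\tau_1}\exp\Big\{\frac{(\beta^*)^2}{2}\Big(\frac1{\tau_0^2}-\frac1{\tau_1^2}\Big)\Big\}.\tag{4}$$

Let $\tau_0=1$ and $\tau_1=2$.

- If $w=1/2$ and $\beta^*=1$, then (3) holds and (4) equals $e^{3/8}/2<1$. The median model omits an active variable. This is the example of Narisetty and He (2014), here with unknown variance.
- If $w=3/4$ and $\beta^*=0$, then (3) holds and (4) equals $3/2$. The median model includes an inactive variable.

In both cases all the hypotheses of the first assertion hold, yet $P_*(M_{me}=M_0)\to0$. For $w=1/2$, the value of $|\beta^*|$ at which (4) equals one is the threshold of practical significance of George and McCulloch (1997).

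### 4.2 Unbalanced spikes

Let two variables form a single group, so that $\emptyset$ and $M_0=\{1,2\}$ are the admissible models. Give each prior probability $1/2$. Take $C=R=I_2$, $\tau_{11}=\tau_{12}=1$, $\beta^*=(1,0)'$ and, for $n\ge3$,

$$\tau_{01}^2=(\log n)^{-1/2},\qquad\tau_{02}^2=1/n.$$

The spikes vanish, and both (3) and the sign condition hold. In the notation of Appendix A, $Q_\emptyset=O_P(\sqrt{\log n})$. Also $(d_1d_2)^{-1}\ge\sqrt{n/2}$ for large $n$. Lemma 1(ii) gives

$$\inf_{s\in\mathcal I}\frac{f_\emptyset(s)}{f_{M_0}(s)}\ \ge\ \frac{e^{-KQ_\emptyset}}{K^2d_1d_2}\ \xrightarrow{P}\ \infty .$$

By parts (i) and (iii) of the lemma, $\Pr(M_0\mid Y)\xrightarrow{P}0$. So balance cannot be dropped from Theorem 1(a) when the true model contains zero coefficients.

## References

M.M. Barbieri and J.O. Berger (2004). Optimal predictive model selection. *Annals of Statistics*, **32**, 870–897.

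G. Casella, F.J. Girón, M.L. Martínez, and E. Moreno (2009). Consistency of Bayesian procedures for variable selection. *Annals of Statistics*, **37**, 1207–1228.

H. Chipman (1996). Bayesian variable selection with related predictors. *Canadian Journal of Statistics*, **24**, 17–36.

A. Farcomeni (2007). Bayesian constrained variable selection. *Tech. Rep. 21*, Sapienza University of Rome. Journal version: *Statistica Sinica*, **20** (2010), 1043–1062.

C. Fernández, E. Ley, and M.F.J. Steel (2001). Benchmark priors for Bayesian model averaging. *Journal of Econometrics*, **100**, 381–427.

E.I. George and R.E. McCulloch (1993). Variable selection via Gibbs sampling. *Journal of the American Statistical Association*, **88**, 881–889.

E.I. George and R.E. McCulloch (1997). Approaches for Bayesian variable selection. *Statistica Sinica*, **7**, 339–373.

N.N. Narisetty and X. He (2014). Bayesian variable selection with shrinking and diffusing priors. *Annals of Statistics*, **42**, 789–817.

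L. Schwartz (1965). On Bayes procedures. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, **4**, 10–26.

Z. Shang and M.K. Clayton (2011). Consistency of Bayesian linear model selection with a growing number of parameters. arXiv:1102.0826.

## A Proof of Theorem 1

Throughout, $n$ is large. Let $\hat\beta=(X'X)^{-1}X'Y$ and $\hat\sigma^2=\|Y-X\hat\beta\|^2/n$. Since $\hat\beta\sim N(\beta^*,\sigma_*^2(X'X)^{-1})$ and $n\hat\sigma^2/\sigma_*^2\sim\chi^2_{n-p}$, we have

$$\hat\beta-\beta^*=O_P(n^{-1/2}),\qquad\hat\sigma^2\xrightarrow{P}\sigma_*^2.$$

Nothing else about the data is used. Put $\mathcal I=[\sigma_*^2/6,\,6\sigma_*^2]$ and

$$V_\gamma(s)=s(X'X)^{-1}+\Gamma_\gamma R\,\Gamma_\gamma,\qquad f_\gamma(s)=\varphi(\hat\beta;V_\gamma(s)),$$

$$D_\gamma=n^{-1}I_p+\Gamma_\gamma^2,\qquad Q_\gamma=\hat\beta'D_\gamma^{-1}\hat\beta.$$

The matrix $D_\gamma$ is diagonal, with entry $d_j^2$ for each $j\notin\gamma$. Because $\beta_j^*=0$ outside $M_0$,

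$$Q_{M_0}\le\sum_{j\in M_0}\hat\beta_j^2/\tau_{1j}^2+\sum_{j\notin M_0}n\hat\beta_j^2=O_P(1).\tag{5}$$

The following lemma allows us to replace $V_\gamma(s)$ by $D_\gamma$.

**Lemma 1.** *Under the general assumptions of Theorem 1, and for any sequence of spikes:*

*(i) $\Pr(\gamma\mid Y,\sigma^2=s)$ is proportional in $\gamma$ to $\pi(\gamma)f_\gamma(s)$.*

*(ii) There is a constant $K$, not depending on the spikes, such that for all $\gamma$ and all $s\in\mathcal I$,*

$$K^{-1}e^{-KQ_\gamma}\le f_\gamma(s)\prod_{j\notin\gamma}d_j\le Ke^{-Q_\gamma/K}.$$

*(iii) $\Pr(\sigma^2\notin\mathcal I\mid Y)=O_P(n^{p/2}e^{-n/10})$.*

*Proof.* (i) Write $\|Y-X\beta\|^2=n\hat\sigma^2+\|X(\beta-\hat\beta)\|^2$ and integrate over the prior of $\beta$. With $\psi(x)=\log x+1/x$, the density of $Y$ given $\gamma$ and $\sigma^2=s$ is

$$(2\pi\hat\sigma^2)^{-n/2}\,e^{-n\psi(s/\hat\sigma^2)/2}\,g_\gamma(s),\tag{6}$$

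where

$$g_\gamma(s)=E_{\beta\mid\gamma}\,e^{-\|X(\beta-\hat\beta)\|^2/(2s)}=(2\pi s)^{p/2}\det(X'X)^{-1/2}f_\gamma(s).\tag{7}$$

The last equality is the convolution of two normal laws, and remains valid if some $\tau_{0j}=0$. Only the factor $f_\gamma(s)$ depends on $\gamma$.

(ii) Choose $\kappa$ so that, for all large $n$ and all $s\in\mathcal I$, the eigenvalues of $ns(X'X)^{-1}$ and of $R$ lie in $[1/\kappa,\kappa]$. Bounding the two terms of $V_\gamma(s)$ separately gives, in the positive semidefinite order,

$$\kappa^{-1}D_\gamma\preceq V_\gamma(s)\preceq\kappa D_\gamma.\tag{8}$$

Hence $\det V_\gamma(s)$ is within a factor $\kappa^p$ of $\det D_\gamma$, and $\hat\beta'V_\gamma(s)^{-1}\hat\beta$ is within a factor $\kappa$ of $Q_\gamma$. Insert these bounds in the normal density. The entries of $D_\gamma$ with $j\in\gamma$ lie in $[\tau_{1j}^2,\tau_{1j}^2+1]$, so their part of the determinant is absorbed in $K$.

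(iii) We bound the numerator and denominator of the posterior separately, in the manner of Schwartz (1965). By (7), $g_\gamma\le1$ everywhere. By (5), (7), part (ii) and the boundedness of the $d_j$, we have $1/\inf_{\mathcal I}g_{M_0}=O_P(n^{p/2})$.

Work on the event $\sigma_*^2/2\le\hat\sigma^2\le2\sigma_*^2$, whose probability tends to one. The interval $J=[\hat\sigma^2,2\hat\sigma^2]$ lies in $\mathcal I$ and has length at least $\sigma_*^2/2$. Its prior probability is therefore at least a constant $c>0$. The function $\psi$ decreases on $(0,1]$ and increases on $[1,\infty)$, so

$$\psi(s/\hat\sigma^2)\le\psi(2)<1.2\ \text{ on }J,\qquad\psi(s/\hat\sigma^2)\ge\min\{\psi(1/3),\psi(3)\}>1.4\ \text{ outside }\mathcal I.$$

From (6),

$$\Pr(\sigma^2\notin\mathcal I\mid Y)\le\frac{e^{-0.7n}}{c\,\pi(M_0)\,e^{-0.6n}\inf_{\mathcal I}g_{M_0}}=O_P(n^{p/2}e^{-n/10}).\qquad\square$$

**Part (a).** Fix an admissible $\gamma\ne M_0$. By (5) and parts (i) and (ii) of the lemma,

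$$\sup_{s\in\mathcal I}\Pr(\gamma\mid Y,\sigma^2=s)\le\sup_{s\in\mathcal I}\frac{\pi(\gamma)f_\gamma(s)}{\pi(M_0)f_{M_0}(s)}\le O_P(1)\,\frac{\prod_{j\in\gamma\setminus M_0}d_j}{\prod_{j\in M_0\setminus\gamma}d_j}\,e^{-Q_\gamma/K}.\tag{9}$$

For each $j\in M_0\setminus\gamma$, take $i\in S\setminus\gamma$ as in Definition 1 (simply $i=j$ if $M_0=S$). Since $\hat\beta_i\xrightarrow{P}\beta_i^*\ne0$,

$$\frac{Q_\gamma}{\log(1/d_j)}\ge\frac{\hat\beta_i^2}{d_i^2\log(1/d_j)}\xrightarrow{P}\infty.$$

Thus $e^{-Q_\gamma/K}\le\prod_{j\in M_0\setminus\gamma}d_j^2$ with probability tending to one, an empty product being $1$. So (9) is $O_P(\prod_{j\in\gamma\triangle M_0}d_j)$. This is $O_P(\max_jd_j)$, because the symmetric difference $\gamma\triangle M_0$ is not empty.

Sum over the finitely many $\gamma$ and average over the posterior of $\sigma^2$. By Lemma 1(iii),

$$1-\Pr(M_0\mid Y)=O_P\Big(\max_jd_j+n^{p/2}e^{-n/10}\Big)=O_P\Big(\max_j\tau_{0j}+n^{-1/2}\Big).$$

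Finally, a model with posterior probability above $1/2$ is the median model.

**Part (b).** Now $V_\gamma(s)$ converges to the positive definite matrix $\Gamma_\gamma R_\infty\Gamma_\gamma$, uniformly on $\mathcal I$. Hence $f_\gamma(s)\xrightarrow{P}\varphi(\beta^*;\Gamma_\gamma R_\infty\Gamma_\gamma)>0$, uniformly on $\mathcal I$, and parts (i) and (iii) of the lemma give (2). The posterior probability that $\gamma$ agrees with $M_0$ on variable $j$ then converges to $q_j$, which gives both claims about $M_{me}$.

**Part (c).** The matrix $\Gamma_\gamma R_\infty\Gamma_\gamma$ satisfies (8) with $\Gamma_\gamma^2$ in place of $D_\gamma$. Also $(\beta^*)'\Gamma_{M_0}^{-2}\beta^*$ does not involve the spikes. The calculation leading to (9) therefore gives, for admissible $\gamma\ne M_0$,

$$\pi_\infty(\gamma)\le K'\,\frac{\prod_{j\in\gamma\setminus M_0}\tau_{0j}}{\prod_{j\in M_0\setminus\gamma}\tau_{0j}}\exp\Big\{-\frac1{2\kappa}\sum_{i\in S\setminus\gamma}\frac{(\beta_i^*)^2}{\tau_{0i}^2}\Big\},$$

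where $K'$ does not depend on the spikes. In each situation of Example 1, every $\tau_{0j}$ in the denominator equals some $\tau_{0i}$ in the exponent. The bound thus tends to zero with $\max_j\tau_{0j}$. For small enough spikes we have $\min_jq_j\ge\pi_\infty(M_0)>1/2$, and part (b) applies. □
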